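\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\LARGE\bf Deriving the Tail Dependence of Cauchy\\[4pt]
Convolution Processes by Comparing Kernels}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\large\bf Abstract}
\end{center}

We give a short, elementary proof of the formula of Krupskii and Huser for the stable tail dependence function of a Cauchy convolution process. When two nonnegative kernels are added, the scales of their Cauchy integrals add. This fact and Fatou's lemma imply that enlarging a kernel rarely destroys a high exceedance. The maximum of the process over finitely many sites can then be compared with a single Cauchy variable from above, and with a maximum of independent Cauchy variables from below. The two bounds agree to first order. The proof needs no discretization, Poisson representation or Fourier analysis, and the kernel need not be bounded. The corresponding result for Cauchy--Gaussian mixtures follows in a few lines.

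\medskip\noindent
{\bf Keywords:} Cauchy distribution; Extreme-value copula; Fractional moment; Kernel convolution; Stable tail dependence function

\section{Introduction}\label{sec:intro}

The chance that heat or rainfall reaches a dangerous level somewhere in a network of sites depends on how the extremes at those sites are linked. For a random vector $(Z_1,\ldots,Z_d)^\top$ with continuous margins $F_1,\ldots,F_d$ and copula $C$, this link is described by the stable tail dependence function
\begin{equation}\label{eq:ell}
\begin{split}
\ell(w_1,\ldots,w_d)&=\lim_{n\to\infty}n\{1-C(1-w_1/n,\ldots,1-w_d/n)\}\\
&=\lim_{n\to\infty}n\Pr\{F_j(Z_j)>1-w_j/n\text{ for some }j\},
\end{split}
\end{equation}
where $w_1,\ldots,w_d\ge0$. To model extremes that are dependent at nearby sites and independent at distant ones, \citet{KH} studied the process
\begin{equation}\label{eq:model}
Z(\bs)=\int_{\R^q}k(\bs,\bs^*)\,W(\dd\bs^*),\qquad \bs\in\R^q,
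\end{equation}
with a nonnegative integrable kernel $k$ and Cauchy noise $W$. Their main theorem, Proposition~1 of that paper, treats bounded kernels with $q=2$. It identifies $\ell$ with the stable tail dependence function of a moving maximum process \citep{deHaan,Smith}, and their other results on the extreme-value limit rest on it.

The formula can also be deduced from the classical tail theory of stable laws; see \citet{deAcosta}, \citet{AG} and \citet[Section~4.4]{ST}. For related results on L\'evy-driven moving averages, see \citet{Fasen} and \citet{RS}. We know of three ways to prove it. First, \citet{KH} replace \eqref{eq:model} by a sum over a grid, seek a joint tail estimate that is uniform in the grid, and interchange two limits. Second, one may represent the stable vector by a Poisson series \citep{LWZ}, bound the contribution of the small terms, and compute the tail of the largest one; \citet{FS} give a detailed account in greater generality. Third, one may identify the L\'evy measure of the vector and apply the convergence theory of multivariate infinitely divisible laws \citep[Section~8]{Sato}. The last two routes cover every non-Gaussian stable index, but they rely on a representation theorem or a limit theorem that does much of the work.

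The proof given here makes these tools unnecessary. It rests on one observation: if $U$, $V$ and $U+V$ are Cauchy with scales $a$, $b$ and $a+b$, then $|U|+|V|-|U+V|$ has a finite mean, whatever the dependence between $U$ and $V$. Hence $U$ and $V$ are rarely both large with opposite signs. This reduces the problem to the tail of one Cauchy variable and a product of $d$ univariate probabilities.

Several of the ingredients are familiar. The additivity of scales for jointly Cauchy variables of this kind is well known and is discussed by \citet{Xu}. Marginal distributions were used to control sums of dependent, non-integrable variables by \citet{Simons} and, in the Cauchy case, by \citet{Puccetti}; these are the closest precedents we know for the observation above. Letting the order of a moment increase to the stable index is a standard device \citep[Section~1.2]{ST}. So is splitting space according to which kernel is largest, which \citet{Smith} and \citet{KH} use to evaluate the limit in examples. Our contribution is the comparison argument that combines them, which we have not found in the literature.

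Section~\ref{sec:model} specifies the model, states the results and examines the error term in a special case. Section~\ref{sec:conc} comments on the scope of the method. Complete proofs are in the Appendix.

\section{Modeling}\label{sec:model}

\subsection{Cauchy integrals and their extreme-value limits}

Write $\mathrm{Cauchy}(c)$ for the law of $cX$, where $c\ge0$ and $X$ has density $1/\{\pi(1+x^2)\}$. The noise $W$ assigns a $\mathrm{Cauchy}(|A|)$ variable to each Borel set $A\subset\R^q$ of finite volume $|A|$, additively and independently over disjoint sets. For an integrable function $f$, put $W(f)=\int f(\bs^*)W(\dd\bs^*)$ and $\|f\|_1=\int|f(\bs^*)|\dd\bs^*$. We use only the basic properties of this integral:
\begin{enumerate}
\item[(P1)] $W(f)$ is linear in $f$, almost surely;
\item[(P2)] $W(f)\sim\mathrm{Cauchy}(\|f\|_1)$;
\item[(P3)] $W(f_1),\ldots,W(f_d)$ are independent if the sets $\{f_j\ne0\}$ are pairwise disjoint.
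\end{enumerate}
For simple functions these hold because the scales of independent Cauchy variables add. By (P1) and (P2), the integrals of simple functions converging to $f$ in $L^1$ converge in probability. This defines $W(f)$, and the three properties pass to the limit \citep[Chapter~3]{ST}. In particular,
\begin{equation}\label{eq:tail}
\Pr\{W(f)>t\}=\frac1\pi\arctan\frac{\|f\|_1}{t}=\frac{\|f\|_1}{\pi t}+o(1/t),\qquad t\to\infty.
\end{equation}

The following is Proposition~1 of \citet{KH}, stated for any $q$ and without the bound on the kernel.

\begin{prop}[Extremal dependence of the Cauchy convolution]\label{prop:main}\rm
Let $Z$ be the process \eqref{eq:model}, fix $\bs_1,\ldots,\bs_d\in\R^q$, and put $Z_j=Z(\bs_j)$. Suppose that $k\ge0$ and that $c_j=\int_{\R^q}k(\bs_j,\bs^*)\dd\bs^*\in(0,\infty)$ for each $j$. Then the limit \eqref{eq:ell} exists for all $w_1,\ldots,w_d\ge0$, and
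\[
\ell(w_1,\ldots,w_d)=\int_{\R^q}\max_{j=1,\ldots,d}w_j\zeta(\bs_j,\bs^*)\,\dd\bs^*,
\qquad \zeta(\bs_j,\bs^*)=\frac{k(\bs_j,\bs^*)}{c_j}.
\]
\end{prop}

To see the idea, put $f_j=w_j\zeta(\bs_j,\cdot)$ and cut $f=\max_jf_j$ into disjoint pieces $g_1,\ldots,g_d$ with $g_j\le f_j$. If the noise were nonnegative, we would have
\[
\max_jW(g_j)\le\max_jW(f_j)\le W(f).
\]
By \eqref{eq:tail} and (P3), both outer terms exceed $t$ with probability $\|f\|_1/(\pi t)+o(1/t)$. Cauchy noise takes both signs, so the inequalities can fail. Lemma~\ref{lem} in the Appendix shows that this changes the exceedance probabilities by only $o(1/t)$.

\subsection{A special case}

The simplest pair of ordered kernels already shows that this error is not $O(t^{-2})$ in general.

\begin{example}[Nested indicator kernels]\rm
Take the indicators of two nested sets with volumes $1$ and $2$. Their integrals are $X_1$ and $X_1+X_2$, where $X_1,X_2$ are independent $\mathrm{Cauchy}(1)$ variables. Since $\Pr(X_2\le-x)\ge1/(4x)$ for $x\ge1$, we have, for $t\ge1$,
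\[
\Pr(X_1>t,\ X_1+X_2\le t)\ge\int_1^t\frac{1}{4x}\,\frac{\dd x}{\pi\{1+(t+x)^2\}}\ge\frac{\log t}{20\pi t^2}.
\]
Also $\Pr(X_1+X_2>t)=2/(\pi t)+O(t^{-3})$. Therefore $\Pr(X_1\le t,\ X_1+X_2\le t)$ is not $1-2/(\pi t)+O(t^{-2})$.
\end{example}

Thus the $O(n^{-2})$ error bound in Lemma~1 of the arXiv version of \citet{KH} does not hold as stated: take $K=d=2$ there, with both thresholds equal to $n$. Their formula for $\ell$ is correct, and our proof makes no use of that lemma.

\subsection{Mixtures with lighter-tailed processes}

\citet{KH} also consider $Z(\bs)+\beta Z_G(\bs)$, where $\beta\ge0$ and $Z_G$ is an independent Gaussian process. Their Proposition~3 is the case $R_j=\beta Z_G(\bs_j)$ of the next statement. As in their paper, the proof is the usual argument that a lighter-tailed summand is negligible.

\begin{prop}[Extremal dependence of the mixture]\label{prop:mix}\rm
In the setting of Proposition~\ref{prop:main}, let $\tilde Z_j=Z_j+R_j$, where $\Pr(|R_j|>t)=o(1/t)$ as $t\to\infty$. If each $\tilde Z_j$ has a continuous distribution function, then $(\tilde Z_1,\ldots,\tilde Z_d)^\top$ has the same stable tail dependence function as $(Z_1,\ldots,Z_d)^\top$.
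\end{prop}

\section{Concluding Remarks}\label{sec:conc}

The proof explains the form of the limit: $\ell(w_1,\ldots,w_d)$ is the scale of the single Cauchy variable whose kernel is the upper envelope of the weighted kernels. Independence is used only once, to evaluate the lower bound. The geometry of $\R^q$ plays no role, so the same argument applies to Cauchy noise on any $\sigma$-finite measure space.

The method is specific to stable index one, where the scale is additive over overlapping nonnegative kernels. For other indices, one still needs a different argument, such as the classical ones recalled in Section~\ref{sec:intro}.

\appendix
\section{Proofs}

\begin{lemma}[Exceedances of ordered kernels]\label{lem}\rm
If $0\le g\le h$ are integrable, then
\[
\Pr\{W(g)>t,\ W(h)\le t\}=o(1/t),\qquad t\to\infty.
\]
\end{lemma}

\noindent\emph{Proof:}
Put $U=W(g)$ and $V=W(h-g)$. By (P1) and (P2), the variables $U$, $V$ and $U+V=W(h)$ are Cauchy with scales $a=\|g\|_1$, $b=\|h-g\|_1$ and $a+b$. We may assume $a,b>0$, since otherwise the event has probability zero for $t>0$.

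For $0<p<1$, the variable $|U|^p+|V|^p-|U+V|^p$ is nonnegative. Its mean is $\{a^p+b^p-(a+b)^p\}\E|X|^p$, where $X\sim\mathrm{Cauchy}(1)$ and
\[
\E|X|^p\le1+\int_1^\infty x^{p-2}\dd x\le\frac{2}{1-p}.
\]
Let $p\uparrow1$. By Fatou's lemma, $D=|U|+|V|-|U+V|\ge0$ satisfies
\[
\E D\le2\lim_{p\uparrow1}\frac{a^p+b^p-(a+b)^p}{1-p}<\infty,
\]
because the numerator is differentiable in $p$ and vanishes at $p=1$.

Now fix $\epsilon>0$. If $U>(1+\epsilon)t$ and $U+V\le t$, then $V<-\epsilon t$, so $D=2\min(U,-V)>\epsilon t$. The density of $U$ is at most $a/t^2$ on $[t,\infty)$, and hence
\begin{align*}
t\Pr(U>t,\ U+V\le t)&\le t\Pr\{t<U\le(1+\epsilon)t\}+t\Pr(D>\epsilon t)\\
&\le a\epsilon+\epsilon^{-1}\E\bigl(D\,\mathbf 1_{\{D>\epsilon t\}}\bigr).
\end{align*}
The last term tends to zero as $t\to\infty$ because $\E D<\infty$, and $\epsilon$ is arbitrary. \hfill$\Box$

\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:main}:}
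Put $f_j=w_j\zeta(\bs_j,\cdot)$ and $f=\max_jf_j$. Let $g_j$ equal $f$ where $j$ is the smallest index attaining this maximum, and zero elsewhere. Then $0\le g_j\le f_j\le f$, the sets $\{g_j\ne0\}$ are disjoint, and $\sum_j\|g_j\|_1=\|f\|_1$. Lemma~\ref{lem}, applied to the pairs $g_j\le f_j$ and $f_j\le f$, and a union bound give
\[
\Pr\{\max_jW(g_j)>t\}-o(1/t)\le\Pr\{\max_jW(f_j)>t\}\le\Pr\{W(f)>t\}+o(1/t).
\]
By \eqref{eq:tail}, the right side is $\|f\|_1/(\pi t)+o(1/t)$. So is the left side, since by (P3) the probability there equals $1-\prod_j\{1-\|g_j\|_1/(\pi t)+o(1/t)\}$. Therefore
\begin{equation}\label{eq:max}
\Pr\{\max_jW(f_j)>t\}=\frac{\|f\|_1}{\pi t}+o(1/t).
\end{equation}

It remains to change the marginal scale. Since $W(f_j)=w_jZ_j/c_j$, the events
\[
\{F_j(Z_j)>1-w_j/n\}\quad\text{and}\quad\{W(f_j)>n/\pi\}
\]
are both increasing in $Z_j$ (and empty if $w_j=0$), so one contains the other. Each has probability $w_j/n+o(1/n)$, so they differ by an event of probability $o(1/n)$. We may thus replace the first by the second in \eqref{eq:ell}. Then \eqref{eq:max} with $t=n/\pi$ gives $\ell(w_1,\ldots,w_d)=\|f\|_1$. \hfill$\Box$

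\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:mix}:}
Let $M=\max_jw_jZ_j/c_j$ and $\tilde M=\max_jw_j\tilde Z_j/c_j$. Since $|\tilde M-M|\le\max_jw_j|R_j|/c_j$, we have, for each $0<\epsilon<1$,
\[
\Pr\{M>(1+\epsilon)t\}-o(1/t)\le\Pr(\tilde M>t)\le\Pr\{M>(1-\epsilon)t\}+o(1/t).
\]
By \eqref{eq:max}, and because $\epsilon$ is arbitrary, $\Pr(\tilde M>t)=\|f\|_1/(\pi t)+o(1/t)$. The case $d=1$ gives $\Pr(w_j\tilde Z_j/c_j>n/\pi)=w_j/n+o(1/n)$. The change of marginal scale in the preceding proof now applies to $\tilde Z_j$ and its distribution function. \hfill$\Box$

\end{document}
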